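# Contracting Stable Sets of Surplus k with k Variables per Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sewell, Jacobson, and Kaul contract a stable set of surplus one, together with its neighbors, to at most one node. In a separate reduction they allow inequalities with more than two variables. This paper determines how many variables per inequality are needed to extend the contraction to a fixed surplus $k\ge 2$. We consider positive integer weights and stable sets whose nonempty subsets all have positive surplus. Reductions are local: they must preserve the optimal value for every choice of nodes in the rest of the graph.

With $k+1$ variables per inequality, a number of new nodes depending only on $k$ suffices. With $k$ variables, and a neighborhood of weight $n$, the optimal number in the worst case is $\Theta(\log^{(k-1)}n)$, where the logarithm is iterated $k-1$ times. The leading constants of the lower and upper bounds differ by a factor that is at most two and tends to one as $k$ grows. The lower bound is unconditional and permits arbitrary constraints. The upper bound uses only hyperedges and rests on a coloring theorem for the hyperplanes of a strict gammoid.

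*Key words:* Maximum stable set; contraction; surplus; hypergraphs; gammoids; Ramsey theory

## 1. Introduction

Let $G=(V,E)$ be a graph with positive node weights $b$. A set of nodes is *stable* if it spans no edge, and the maximum weight stable set (MWSS) problem asks for the largest weight $\alpha_b(G)$ of such a set. Write $N(U)$ for the set of nodes outside $U$ that have a neighbor in $U$. The *surplus* of a stable set $S$ is $\sigma_b(S)=b(N(S))-b(S)$.

Stable sets of small surplus are a standard source of reductions. Those of nonpositive surplus can be eliminated by methods going back to Nemhauser and Trotter [16]. Once this has been done in an unweighted graph, a stable set of surplus one and its neighbors can be replaced by at most one node, however large the set is. This is the unweighted case of Theorem 10 of Sewell, Jacobson, and Kaul [17]; see also the folding rule of Chen, Kanj, and Xia [1]. Section 5 of [17] strengthens a different reduction, the clique projection, by letting it create hyperedges. It is natural to ask how far hyperedges can carry the contraction.

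Related work has concentrated on reductions that produce ordinary graphs. The struction [5] and the recent framework of Vatshelle, Langedal, and Großmann [18] apply very generally, but may enlarge the graph. Fellows et al. [7] show, assuming the Exponential Time Hypothesis, that vertex cover kernels cannot attain arbitrarily large minimum degree. Jansen and Wulms [10] obtain lower bounds for local replacements by counting equivalence classes of graphs with a boundary. We know of no earlier result that relates the surplus of a set to the size of the hyperedges needed to contract it.

Suppose the weights are integers. Call a nonempty stable set $S$ *reduced* if all its nonempty subsets have positive surplus. Every nonempty stable set is reduced after the reductions in Section 3.2 of [17] have been applied. A *replacement* for $S$ deletes $S\cup N(S)$ and introduces new binary variables and constraints that yield the same optimal value for every choice of nodes in the rest of $G$. Its *size* is the number of new variables, and its *width* is the largest number of variables in a new constraint.

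Let $m_r(k,n)$ be the least $m$ such that every reduced stable set with $\sigma_b(S)=k$ and $b(N(S))=n$ has a replacement of width at most $r$ and size at most $m$. Our bounds are given in Table 1, where logarithms have base two, $\log^{(j)}$ is the $j$-fold iterated logarithm, and

$$L=\log^{(k-1)}n,\qquad \gamma_k=\frac{2k-2}{\log\binom{2k-2}{k-1}}.$$

Note that $\gamma_k\le 2$ and that $\gamma_k\to1$ as $k\to\infty$. In all asymptotic bounds $k$ is fixed, $n\to\infty$, and implied constants may depend on $k$.

**Table 1**

| Width | Number of new variables |
|---|---|
| $r\ge k+1$ | $m_r(k,n)\le 2^{k-1}$ |
| $r=k$ | $L-O(\log L)\le m_k(k,n)\le\gamma_kL+O(\log L)$ |
| $2\le r<k$ | $m_r(k,n)\ge(1-o(1))\log^{(r-1)}n$ |

*Replacements for reduced stable sets of surplus $k\ge2$.*

Thus contraction to a bounded number of nodes requires width exactly $k+1$ in the worst case. One variable fewer costs $\Theta(\log\log n)$ nodes at surplus three, $\Theta(\log\log\log n)$ nodes at surplus four, and so on. We do not claim that the last row is tight. The lower bounds concern replacements, and do not restrict algorithms that analyze or solve the rest of the graph.

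The remainder of the paper describes the effect of a stable set by a matroid (Section 2), proves the lower bounds (Section 3), gives very short labels to the hyperplanes of the matroid (Section 4), and converts the labels into hypergraph contractions (Section 5).

## 2. Replacements for Stable Sets

Throughout, $S$ is a nonempty stable set, $T=N(S)$, and $P=N(S\cup T)$. For $B\subseteq T$, let

$$\varphi(B)=\alpha_b\big(G[S\cup(T\setminus B)]\big)-b(S).$$

A stable set $I\subseteq P$ *blocks* the set $B=N(I)\cap T$. The largest weight that can be added to $I$ from $S\cup T$ is then $b(S)+\varphi(B)$.

Formally, a *replacement* consists of variables $y\in\{0,1\}^m$, constraints on $y$ and $x\in\{0,1\}^P$, and an objective $z_0+\lambda x+wy$ with real coefficients. Whenever $x$ is the incidence vector of a stable set $I\subseteq P$, we require

$$\max\{z_0+\lambda x+wy:\ y\in\{0,1\}^m,\ (x,y)\text{ is feasible}\}=b(S)+\varphi(N(I)\cap T).\tag{1}$$

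A constraint may be any Boolean condition on its variables. In particular, the implications and covering inequalities used in [17] are permitted, and $\lambda$ permits changes to the weights in $P$.

A *hypergraph replacement* has $\lambda=0$, $w>0$, and only constraints of the form "not all of these variables equal one." These are the hyperedge inequalities of [17], so the result is an MWSS problem on a hypergraph. Corollary 9 and Theorem 10 of [17] give hypergraph replacements of width at most two.

For the rest of this section, let the weights be integers and let $S$ be reduced, with surplus $k$ and $b(T)=n$. Replace each $u\in S\cup T$ by $b_u$ nonadjacent copies of weight one, which inherit the adjacencies of $u$. The right-hand side of (1) does not change. The enlarged set $S$ has surplus $k$ and is still reduced, since a set of copies has at least the surplus of the set of its originals. We may therefore assume that $S\cup T$ has unit weights and $|T|=n$.

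By Hall's theorem, $S$ can be matched into $T$. Let $R$ be the set of the $k$ unmatched nodes of $T$, and let $s_v$ be the partner of $v\in T\setminus R$. Form a digraph on $T$ with an arc from each $v\in T\setminus R$ to every other node of $N(s_v)$. All paths below are directed paths in this digraph and may consist of one node. For $U\subseteq T$, define

$$\partial U=\{u\in U: u\in R\text{ or }u\text{ has an out-neighbor outside }U\},\qquad U^\circ=U\setminus\partial U,$$

and let

$$\rho(B)=\min\{|\partial U|:B\subseteq U\subseteq T\}.$$

Every path from $U$ to $R$ meets $\partial U$. By Menger's theorem, $\rho(B)$ is the maximum number of node-disjoint paths from $B$ to $R$. This is the rank function of a matroid of rank $k$ on $T$, called a *strict gammoid* (Mason [14]). We write $\operatorname{cl}$ for its closure operator. A *flat* is a closed set and a *hyperplane* is a flat of rank $k-1$. The word *independent* always refers to this matroid.

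The following proposition is essentially the duality of Ingleton and Piff [9] between matchings and strict gammoids. Gammoids have also been used by Kratsch and Wahlström [12] in kernels for vertex cover.

**Proposition 1** *The function $\rho$ has the following properties.*

*(1) $\rho(B)\ge1$ if $B\neq\emptyset$, and $\rho(F)=|\partial F|$ if $F$ is a flat.*

*(2) $\varphi(B)=\max\{k-\rho(B\cup C):C\text{ is a node cover of }G[T]\}$. In particular, $\varphi(B)=k-\rho(B)$ if $T$ is stable.*

**Proof.**

(1) If $U\ne\emptyset$ and $\partial U=\emptyset$, then $\{s_v:v\in U\}$ has all its neighbors in $U$, which is impossible because $S$ is reduced. If $U$ attains the minimum that defines $\rho(F)$, then $\rho(U)\le|\partial U|=\rho(F)$. For a flat $F$ this forces $U=F$.

(2) First ignore the edges inside $T$. For $U\supseteq B$, the set $\{s_v:v\in U^\circ\}\cup(T\setminus U)$ is stable, avoids $B$, and has $n-|\partial U|$ nodes. Conversely, let $I\subseteq S\cup(T\setminus B)$ be stable and put $U=T\setminus I$. If $s_v\in I$, then $v\in U^\circ$, so $|I|\le n-|\partial U|$. The maximum size is therefore $n-\rho(B)=|S|+k-\rho(B)$. Finally, a set spans no edge inside $T$ exactly when it avoids some node cover of $G[T]$. ■

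## 3. Lower Bounds for Contraction Reductions

Call a stable set $S$ of surplus $k>0$ *exposed* if it satisfies three conditions:

- $\sigma_b(S')\ge k$ for every nonempty $S'\subseteq S$;
- $T$ is stable;
- there are pairwise nonadjacent nodes $p_v\in P$, $v\in T$, with $N(p_v)\cap T=\{v\}$.

The first condition is the hypothesis of Theorem 8 of [17]. The third ensures that every subset of $T$ can be blocked.

If $S$ is exposed, a stable subset of $S\cup T$ that meets $S$ in $S'\ne\emptyset$ has weight at most $b(S')+b(T)-b(N(S'))\le b(S)$. Hence $S$ or $T\setminus B$ is optimal when $B$ is blocked, and

$$\varphi(B)=\max\{0,k-b(B)\}.\tag{2}$$

**Example 2** *For $n>k$, take nodes $s_1,\dots,s_{n-k}$ and $v_1,\dots,v_n$. Join $s_i$ to $v_i,\dots,v_{i+k}$, attach a pendant node to each $v_j$, and use unit weights. If $i$ is the largest index in a nonempty subset $S'$ of $S=\{s_1,\dots,s_{n-k}\}$, then $N(S')$ contains $\{v_j:s_j\in S'\}$ and $v_{i+1},\dots,v_{i+k}$. Thus $S$ is reduced and exposed, with surplus $k$, in a graph of maximum degree at most $k+2$.*

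### 3.1. *Unit Weights*

With unit weights, (2) is closely related to a cardinality constraint. Such constraints have many encodings by clauses; see [11] for recent bounds on the number of clauses. Our bound concerns the number of new variables and holds regardless of the number of constraints.

Let $\mathcal R_t(q)$ be the least $N$ such that every $q$-coloring of the $t$-subsets of an $N$-set has a $(t+1)$-set whose $t$-subsets all have the same color. Erdős and Rado [6] proved that, for $t\ge1$ and $q\ge2$,

$$\mathcal R_t(q)\le\exp^{(t-1)}(c_t\,q\log q),\tag{3}$$

where $c_t$ depends only on $t$ and $\exp^{(j)}$ is the $j$-fold iterate of $a\mapsto2^a$.

**Theorem 3** *Suppose $S$ is an exposed stable set with unit weights, surplus $k$, and $n$ neighbors. If $2\le r\le k$, then every replacement for $S$ of width at most $r$ has size at least $\log^{(r-1)}n-\log^{(r)}n-O(1)$.*

**Proof.** Let $m$ be the size. By adding an unused variable if necessary, assume $m\ge1$. For $B\subseteq T$, let $x(B)$ be the incidence vector of $\{p_v:v\in B\}$, and choose $y(B)$ attaining the maximum in (1). Write $\lambda_v$ for the coefficient of $x_{p_v}$.

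Let $T^-=\{v:\lambda_v<0\}$. Along an increasing chain of subsets of $T^-$ of sizes $k,k+1,\dots,|T^-|$, the value $\varphi(B)$ is zero while $\lambda x(B)$ strictly decreases. The vectors $y(B)$ along the chain are therefore distinct, so $|T^-|<2^m+k$.

We claim that

$$n<\mathcal R_{r-1}(2^m)+2^m+2k.\tag{4}$$

Suppose otherwise. Fix $B_0\subseteq T\setminus T^-$ with $|B_0|=k-r$, and give each $(r-1)$-subset $A$ of $T\setminus(T^-\cup B_0)$ the color $y(B_0\cup A)$. There is an $r$-set $C$ whose $(r-1)$-subsets all have the same color $y^*$. Put $B=B_0\cup C$, so that $|B|=k$.

The pair $(x(B),y^*)$ satisfies every constraint. Indeed, if a constraint omits $x_{p_v}$ for some $v\in C$, then its variables have the same values as in the feasible pair $(x(B\setminus\{v\}),y^*)$. If it contains all $r$ of these variables, then it contains no others, and it holds because $(x(B),y(B))$ is feasible.

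For any $v\in C$, the objective value of $(x(B),y^*)$ is

$$|S|+\varphi(B\setminus\{v\})+\lambda_v\ge|S|+1.$$

Since $\varphi(B)=0$, this contradicts (1) and proves (4).

By (3) and (4), $\log^{(r-2)}n=O(m2^m)$, where $\log^{(0)}n=n$. Hence $\log^{(r-1)}n\le m+\log m+O(1)$, and the bound follows. ■

### 3.2. *Real Weights*

Theorem 10 of [17] also allows real weights when the surplus equals the smallest weight in $T$. For larger surplus, Corollary 9 of [17] contracts $S$ alone and leaves $|T|+1$ nodes. The next proposition shows that this can be optimal even when the surplus and all weights in $T$ lie in $[1,1+\varepsilon]$. It explains why our upper bounds assume integer weights.

**Proposition 4** *Suppose $S$ is exposed with surplus $k>\max_{v\in T}b_v$, and the numbers $k$ and $b_v$, $v\in T$, are linearly independent over $\mathbb Q$. Then every hypergraph replacement for $S$, of any width, has size at least $|T|+1$.*

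**Proof.** By (1), every difference of two values of $\varphi$ is an integer combination of $w_1,\dots,w_m$. By (2), these differences include $\varphi(\emptyset)-\varphi(T)=k$ and $\varphi(\emptyset)-\varphi(\{v\})=b_v$. Thus $m\ge|T|+1$. ■

## 4. Labeling Hyperplanes

Throughout this section, fix $k\ge2$, the digraph and matroid of Section 2, and a linear order on $T$. A *labeling* assigns binary strings of a common length. Our goal is to label the hyperplanes so that the $k$ hyperplanes spanned by the $(k-1)$-subsets of a basis never all have the same label.

For an exposed set the matroid is uniform, and the classical coloring of shift graphs does this. For general matroids, very short labels do not exist. In a projective plane on $n$ points, for example, all lines with a given label would have to be concurrent, so $\Omega(\log n)$ bits are needed. We show that strict gammoids need hardly more bits than uniform matroids.

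### 4.1. *Near Cuts*

A path is *inner* if it consists of one node, or if there is a flat $F$ such that its last node lies in $\partial F$ and all its other nodes lie in $F^\circ$. Every final segment of an inner path is inner. Let $K(X)$ be the set of last nodes of inner paths that start in $X$. The proof of the next proposition adapts the branching argument for important separators [2,13].

**Proposition 5** *For every $X\subseteq T$, $|K(X)|\le4^k|X|$.*

**Proof.** It suffices to consider $X=\{v\}$. Given a flat $F$ containing $v$, start with $F_0=\operatorname{cl}(\{v\})$ and $C=\emptyset$. While $\partial F_0\setminus C$ is nonempty, *test* its smallest node $u$. If $u\in\partial F$, add $u$ to $C$. Otherwise, add the out-neighbors of $u$ to $F_0$ and take the closure.

At all times $F_0$ is a flat contained in $F$, and $C\subseteq F_0\cap\partial F\subseteq\partial F_0$. In the second case of the test, $u\notin R$ and $u$ has an out-neighbor outside $F_0$, so the rank of $F_0$ increases. Thus every test increases $\rho(F_0)+|C|$, which never exceeds $2k$. The next node tested depends only on $v$ and the earlier outcomes. Consequently, fewer than $2^{2k}$ different nodes are tested over all choices of $F$.

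At termination, $\partial F_0=C\subseteq\partial F$. A path from $v$ that is inner by way of $F$ cannot leave $F_0$, since it would first have to pass through $\partial F_0$. Its last node therefore belongs to $F_0\cap\partial F=C$ and has been tested. The one-node path contributes only $v$. ■

A set $W\subseteq T$ is a *near cut* of $X\subseteq T$ if

(i) every path from $X$ to $R$ meets $W$;

(ii) each $u\in W$ starts a path to $R$ that meets $W$ only in $u$; and

(iii) each $u\in W$ ends an inner path from $X$ that meets $W$ only in $u$.

Condition (i) extends to walks. Joining the paths in (iii) and (ii) shows that no proper subset of $W$ satisfies (i). Also, $W\subseteq K(X)$, so a set of bounded size has a bounded number of near cuts, each of bounded size.

Two sets $X,X'$ are *rivals* if they have a common near cut $J$ with $J\cap X\ne J\cap X'$. The next proposition allows rivals to be labeled recursively.

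**Proposition 6** *Any two distinct near cuts $W,W'$ of a set $X$ are rivals.*

**Proof.** An *exit path* of $u\in W\cup W'$ is a path from $u$ to $R$ that meets $W\cup W'$ only in $u$. Let $J$ be the set of nodes of $W\cup W'$ that have exit paths. On any path from $W\cup W'$ to $R$, the last node in $W\cup W'$ belongs to $J$. Hence $J$ satisfies (i) with respect to $W$, $W'$, and $X$. It also satisfies (ii).

We verify (iii) with respect to $W$. For $u\in J\cap W$, use the one-node path. If $u\in J\setminus W$, then $u\in W'$, so some inner path $\pi$ from $X$ to $u$ meets $W'$ only in $u$. Following $\pi$ by an exit path of $u$ gives a walk from $X$ to $R$, which must meet $W$. The exit path avoids $W$, so $\pi$ contains a node of $W$.

No node $u'\ne u$ of $\pi$ belongs to $J$. Otherwise the part of $\pi$ up to $u'$, followed by an exit path of $u'$, would lead from $X$ to $R$ while avoiding $W'$. A final segment of $\pi$ starting in $W$ therefore has the property required in (iii). Thus $J$ is a near cut of $W$ and, by symmetry, of $W'$.

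If $J\cap W=J\cap W'$, then $J\subseteq W\cap W'$. The minimality of $W$ and $W'$ gives $W=J=W'$, a contradiction. ■

We now relate near cuts to pairs of hyperplanes.

**Proposition 7** *Let $F,F'$ be hyperplanes with $\rho(F\cap F')=k-2$, and let $X=\partial F$ and $X'=\partial F'$. Then $X\ne X'$, and at least one of the following holds.*

*(1) $|X\cap X'|=k-2$.*

*(2) $X'\subseteq K(X)$ or $X\subseteq K(X')$.*

*(3) $X$ and $X'$ are rivals.*

**Proof.** Put $U=F\cup F'$, $J=\partial U$, and $J'=\partial(F\cap F')$. The definition of $\partial$ gives

$$J\cup J'\subseteq X\cup X',\qquad J\cap J'\subseteq X\cap X'.$$

Thus $|J|+|J'|\le2k-2$. On the other hand, $|J|\ge\rho(U)=k$ and $|J'|\ge k-2$. Hence $|J|=k$ and both inclusions are equalities. A node of $X\setminus J$ then lies in $J'\subseteq F'$, and it is not in $X'$ because $X\cap X'\subseteq J$. Together with the symmetric statement, this gives

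$$X\setminus J\subseteq(F')^\circ,\qquad X'\setminus J\subseteq F^\circ.\tag{5}$$

Since $J\subseteq X\cup X'$ and $|J|>|X\cap X'|$, we have $J\cap X\ne J\cap X'$. In particular, $X\ne X'$.

Every path from $U$ to $R$ meets $J$, so $J$ satisfies (i) with respect to both $X$ and $X'$. There are $k$ disjoint paths from $U$ to $R$, and each contains exactly one node of $J$. Hence $J$ satisfies (ii).

We claim that if $X\not\subseteq J$, then $J$ is a near cut of $X$. Let $Z\supseteq X$ be the set of last nodes of paths from $X$ that avoid $J$, except possibly at their last node. Such paths stay in $U$. A node of $Z\setminus J$ lies outside $R$ and has all its out-neighbors in $Z$. Since $F\setminus Z\subseteq F^\circ$, it follows that

$$\partial(F\cup Z)\subseteq Z\cap J.$$

A node of $X\setminus J$ has an out-neighbor outside $F$, and this out-neighbor belongs to $Z$. Thus $F\cup Z$ properly contains a hyperplane and has rank $k$. Therefore $|Z\cap J|\ge k$, so $J\subseteq Z$.

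Now let $u\in J$. If $u\in F$, then $u\in X$, and the one-node path satisfies (iii). Otherwise $u\in X'$. Take a path showing that $u\in Z$, and let $v$ be its last node in $F$. Then $v\in X\setminus J$, so $v\in(F')^\circ$ by (5). The nodes strictly between $v$ and $u$ lie in $F'\setminus(F\cup J)$, so they also belong to $(F')^\circ$ by (5). The segment from $v$ to $u$ is inner and meets $J$ only in $u$. This proves the claim, which holds for $X'$ as well.

If both $X$ and $X'$ lie in $J$, then they are distinct $(k-1)$-subsets of a $k$-set, and case (1) holds. If neither does, case (3) holds. If exactly one does, say $X'$, then $X'\subseteq J\subseteq K(X)$, and case (2) holds. ■

### 4.2. *Short Labels*

For distinct binary strings $a,a'$ of length $\ell$, let $\Delta(a,a')$ record the first position where they differ and the bit of $a$ in that position. This operation, used by Cole and Vishkin [3], takes $\lceil\log\ell\rceil+1$ bits and satisfies

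$$\Delta(a,a')\ne\Delta(a',a'')\qquad\text{whenever }a\ne a'\text{ and }a'\ne a''.\tag{6}$$

Indeed, if the recorded positions agree, then the recorded bits differ. Part (1) of the next proposition is the known coloring of shift graphs (see [4]), and its proof is included for completeness.

**Proposition 8** *Fix positive integers $t$ and $p$.*

*(1) The $t$-subsets of $T$ have a labeling of length $\log^{(t)}n+O(1)$ in which $\{u_1,\dots,u_t\}$ and $\{u_2,\dots,u_{t+1}\}$ have different labels whenever $u_1<\dots<u_{t+1}$.*

*(2) The subsets of $T$ of size at most $p$ have a labeling of length $O(\log^{(t)}n)$ in which rivals have different labels.*

*The implied constants depend only on $k$, $t$, and $p$.*

**Proof.** Both parts use induction on $t$. For $t=1$, label each set by listing its elements.

(1) Given a labeling $c$ of the $t$-subsets, give the set with elements $u_1<\dots<u_{t+1}$ the label $\Delta(c(\{u_1,\dots,u_t\}),c(\{u_2,\dots,u_{t+1}\}))$. The required property follows from (6).

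(2) Assume the statement for $t$ and every $p$. Let $c$ be the resulting labeling of the sets of size at most $4^kp$. For each set $X$ of size at most $p$, list its near cuts as $W_1,\dots,W_d$. By Proposition 5, $d$ is bounded and every $c(W_i)$ is defined. By Proposition 6, these $d$ strings are distinct. The new label of $X$ records

- the number $d$;
- for each $i$, the positions occupied by $X\cap W_i$ in the ordered set $W_i$; and
- for each ordered pair $i\ne j$, the value $\Delta(c(W_i),c(W_j))$.

This takes $O(\log^{(t+1)}n)$ bits.

Suppose rivals $X,X'$ receive the same label, and let $W'_1,\dots,W'_d$ be the list for $X'$. There are indices $i,j$ such that $J=W_i=W'_j$ and $J\cap X\ne J\cap X'$. The recorded positions rule out $i=j$. For $i\neq j$, equality of the labels gives

$$\Delta(c(W'_i),c(J))=\Delta(c(J),c(W_j)),$$

which contradicts (6). ■

In part (2), the number of logarithms is independent of the size of the sets. We can therefore distinguish rivals at a cost of lower order than $L$.

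**Theorem 9** *The hyperplanes have a labeling of length $L+O(\log L)$ such that, for every basis $Y$, the hyperplanes $\operatorname{cl}(Y\setminus\{u\})$, $u\in Y$, do not all have the same label.*

**Proof.** Form a graph on the $(k-1)$-subsets of $T$ by joining distinct sets $X,X'$ when $X'\subseteq K(X)$ or $X\subseteq K(X')$. By Proposition 5, it has an orientation with out-degrees at most $d=2^{k4^k}$. Every subgraph has a node of degree at most $2d$, so the graph has a proper coloring with $2d+1$ colors.

The label of a hyperplane $F$ has three parts, all computed from $\partial F$: its color in this coloring, its label from Proposition 8(1) with $t=k-1$, and its label from Proposition 8(2) with $t=k$ and $p=k-1$. The total length is $L+O(\log L)$.

Suppose the hyperplanes $F_1,\dots,F_k$ arising from a basis $Y$ have equal labels, and put $X_i=\partial F_i$. For $i\ne j$, the flat $F_i\cap F_j$ has rank $k-2$. The first and third parts of the label exclude cases (2) and (3) of Proposition 7. Hence

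$$|X_i\cap X_j|=k-2\qquad(i\ne j).$$

We claim that every $X_i$ lies in the $k$-set $W=X_1\cup X_2$. This is clear for $k=2$. Let $k\ge3$ and $Z=X_1\cap X_2\neq\emptyset$, and suppose some $X_i$ is not contained in $W$. Any such set meets $W$ in at most $k-2$ nodes, so

$$X_i\cap X_1=X_i\cap W=X_i\cap X_2=Z.$$

Every $X_j\subseteq W$ also contains $Z$, because it meets $X_i$ in $k-2$ nodes. Thus $Z\subseteq F_1\cap\dots\cap F_k$. Since $Y$ is a basis, this intersection is $\operatorname{cl}(\emptyset)$, which is empty by Proposition 1(1). This contradiction proves the claim.

The sets $X_i$ are therefore all the $(k-1)$-subsets of $W$. The second part of the label distinguishes the one omitting the largest node from the one omitting the smallest, a contradiction. ■

## 5. Contractions and Hypergraphs

Throughout this section, the weights are positive integers and $S$ is a reduced stable set of surplus $k\ge2$ with $b(T)=n$. In the proofs we pass to unit weights as in Section 2.

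We use the idea behind the minimal stable covers of [17]. Given a new node $a$ and a nonempty set $A\subseteq T$, to let $A$ *stop* $a$ is to add the hyperedge $\{a\}\cup C$ for every minimal $C\subseteq P$ with $A\subseteq N(C)$. Each such hyperedge has at most $|A|+1$ nodes. Together they forbid $a$ exactly when the blocked set $B$ contains $A$. A new node is *available* if $B$ contains none of the sets that stop it.

**Theorem 10** *The set $S$ has a hypergraph replacement with new nodes of weight one and the following bounds.*

*(1) If $T$ is stable, the size is $k$ and the width is at most $k+1$.*

*(2) If $T$ is not stable, the size is at most $2^{k-1}$ and the width is at most $k$.*

**Proof.** Build a binary tree of flats with root $\emptyset$. If a flat $F$ misses both ends of some edge of $G[T]$, choose one such edge $(u,v)$ and give $F$ the children $\operatorname{cl}(F\cup\{u\})$ and $\operatorname{cl}(F\cup\{v\})$. The rank increases at each step. Every leaf is a node cover of $G[T]$, and the closure of any node cover contains a leaf. Proposition 1(2) gives

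$$\varphi(B)=\max\{k-\rho(F\cup B):F\text{ is a leaf}\}.$$

For each leaf $F$ and $1\le j\le k-\rho(F)$, create a node $a_{F,j}$. Let it be stopped by every $j$-set $A$ with $\rho(F\cup A)=\rho(F)+j$. Join nodes belonging to different leaves by edges.

The node $a_{F,j}$ is available exactly when $j>\rho(F\cup B)-\rho(F)$. Thus the leaf $F$ has $k-\rho(F\cup B)$ available nodes, and equation (1) holds with $z_0=|S|$.

If $T$ is stable, the root is the only leaf, which proves the first statement. Otherwise every leaf has positive rank, so the width is at most $k$. A leaf at depth $d$ contributes at most $k-d\le2^{k-1-d}$ nodes. The numbers $2^{-d}$ sum to one over the leaves, so the size is at most $2^{k-1}$. ■

For $k=1$, the same construction gives the two unweighted cases of Theorem 10 of [17].

When $T$ is stable, only the node $a_{\emptyset,k}$ can require hyperedges of size $k+1$. Its role is to detect whether $B$ contains a basis. Theorem 9 lets us detect this from $(k-1)$-subsets, by checking whether their labels disagree. The check follows the idea of the binary encoding of an at-most-one constraint [8].

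**Theorem 11** *The set $S$ has a hypergraph replacement of width at most $k$ and size at most $\gamma_kL+O(\log L)$. If all new nodes must have weight one, size $\frac32\gamma_kL+O(\log L)$ suffices.*

**Proof.** By Theorem 10(2), we may assume that $T$ is stable, so $\varphi(B)=k-\rho(B)$. Let $\ell\geq1$ be the length of the labeling in Theorem 9, and put

$$h=\left\lceil\frac{\ell}{\log\binom{2k-2}{k-1}}\right\rceil,\qquad g=h(k-1).$$

Create $h$ disjoint groups of $2k-2$ nodes of weight one, and make every $k$-subset of a group a hyperedge. A *codeword* is a set with exactly $k-1$ nodes from each group. Codewords are stable and have weight $g$, and no stable set of group nodes is heavier. There are at least $2^\ell$ codewords, so we may assign distinct codewords to distinct labels.

Complete the replacement as follows.

- For each independent $(k-1)$-set $A\subseteq T$, let $A$ stop every group node outside the codeword assigned to the label of $\operatorname{cl}(A)$.
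- Add a node $a_0$ of weight $g-1$, adjacent to every group node. Omit it if $g=1$.
- Add nodes $a_1,\dots,a_{k-1}$ of weight one, and let every independent $j$-set stop $a_j$.

All hyperedges have at most $k$ nodes.

Suppose $\rho(B)\le k-1$. The independent $(k-1)$-subsets of $B$, if there are any, have the same closure. Hence an entire codeword is available. Exactly $k-1-\rho(B)$ of the nodes $a_1,\dots,a_{k-1}$ are available, so the best weight among the new nodes is $g+k-1-\rho(B)$.

Suppose instead that $\rho(B)=k$. Then $B$ contains a basis. By Theorem 9, the available group nodes lie in the intersection of two distinct codewords, so there are at most $g-1$ of them. None of $a_1,\dots,a_{k-1}$ is available. The best weight is therefore $g-1$, attained by $a_0$, or by the empty set if $g=1$.

In both cases the best weight is $g-1+\varphi(B)$. Equation (1) holds with $z_0=|S|-g+1$, and the size is at most

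$$(2k-2)h+k=\gamma_kL+O(\log L).$$

To obtain unit weights, replace $a_0$ by $g-1$ nonadjacent copies. The size is then at most $3(k-1)h+k$. ■

Theorems 3, 10, and 11, together with Example 2, prove all the bounds in Table 1. In particular, they give the following result.

**Corollary 12** *For fixed $k,r\ge2$, the function $m_r(k,n)$ is bounded in $n$ if and only if $r\ge k+1$. For $r=k$,*

$$(1-o(1))\log^{(k-1)}n\le m_k(k,n)\le(\gamma_k+o(1))\log^{(k-1)}n.$$

For fixed $k$ and a given $S$, these replacements can be built in time polynomial in $|V|+n$. There are $O(n^k)$ flats, ranks are computed by flows, near cuts are recognized by reachability tests, and all labeled sets have bounded size. The exponent and the constants in the lower order terms grow rapidly with $k$, so Theorem 11 is not proposed as a practical preprocessing rule.

We leave the order of $m_r(k,n)$ open for $3\le r<k$. The first such case is connected with a generalized Ramsey problem. Let $f(N)$ be the least number of colors in an edge coloring of $K_N$ in which every four nodes span at least three colors. Mubayi [15] proved that $f(N)\le2^{O(\sqrt{\log N})}$.

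**Proposition 13** *If the set in Example 2 with $k=4$ has a hypergraph replacement of width at most three and size $m$, then $f(\lceil n2^{-m^2}\rceil)\le2^m$.*

**Proof.** Every hyperedge contains a new node, because every subset of $P$ must remain feasible. Define the *type* of $v\in T$ as the family of sets $A$ of new nodes for which $A\cup\{p_v\}$ is a hyperedge. There are at most $2^{m+\binom m2}\le2^{m^2}$ types, so at least $n2^{-m^2}$ nodes share a type. Color each pair $\{u,v\}$ of these nodes by the set of new nodes $a$ for which $\{p_u,p_v,a\}$ is a hyperedge.

Suppose four of them span at most two colors. If two colors occur, they occur on two pairs with a common node. In either case, three of the four nodes span the same set of colors as all four. Blocking the three and blocking the four then permit exactly the same choices of new nodes. This contradicts (1), since the corresponding values of $\varphi$ are one and zero. ■

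Consequently, hypergraph replacements of width three and size $o(\sqrt{\log n})$ for surplus four would improve on Mubayi's construction.
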